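\documentclass[a4paper]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\crefname{observation}{Observation}{Observations}

\newcommand{\Prob}{\ensuremath{1\mid r_j\mid\sum w_jU_j}\xspace}
\newcommand{\ParProb}{\ensuremath{P\mid r_j\mid\sum w_jU_j}\xspace}
\newcommand{\np}{p_\#}
\newcommand{\nw}{w_\#}
\newcommand{\nd}{d_\#}
\newcommand{\nr}{r_\#}
\newcommand{\Wone}{\ensuremath{\mathsf{W}[1]}}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}}

\title{Minimizing the Weighted Number of Tardy Jobs with Release Dates:\\ Stronger Fixed-Parameter Algorithms and a Corrected Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

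\begin{document}
\maketitle

\begin{abstract}
In the problem \Prob, jobs with release dates, due dates, and positive processing times and weights compete for one machine, and the total weight of the tardy jobs is to be minimized. Let $\np$, $\nw$, $\nr$, and $\nd$ count the distinct processing times, weights, release dates, and due dates. The main result of Kaul, Mnich, and Molter [IPEC, 2024] asserts fixed-parameter tractability for $\np+\nr+\nd$, for $\np+\nw+\nr$, and for $\np+\nw+\nd$. We strengthen the first assertion in three ways, and we prove that the other two are false unless $\FPT=\Wone$.

First, we replace $\nd$ by two parameters that never exceed it and can be constant while $\nd$ and $\nw$ are unbounded. In particular, $\np+\nr$ suffices as a parameter when the weights are bounded. Second, we reduce the problem to at most $2^{\nr+\nd}$ mixed integer programs with at most $\np(\nr+\nd)$ integer variables each; the earlier program has $O(\np\nr\nd(\nr+\nd)^2)$. With a recent integer programming algorithm, the parameter dependence becomes $2^{O(\np(\nr+\nd))}$. Third, using a recent theorem on integer cones, we extend fixed-parameter tractability for $\np+\nr+\nd$ to an unbounded number of identical machines.

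On the negative side, \Prob is strongly \Wone-hard for $\nr$, and for $\nd$, even with seven processing times and two weights. Hence, unless $\FPT=\Wone$, a combination of the four parameters gives fixed-parameter tractability exactly when it contains $\np$, $\nr$, and $\nd$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a machine cannot finish all of its jobs on time, one has to decide which jobs to give up. This is among the oldest questions of scheduling theory. In the version treated here, every job has a \emph{processing time}, a \emph{release date}, a \emph{due date}, and a \emph{weight}. One machine executes the jobs without interruption, and we pay the weight of each job that is \emph{tardy}, meaning that it misses its due date. Minimizing this cost is the problem \Prob; \cref{sec:prelim} has the formal definition. We write $\np$, $\nw$, $\nr$, and $\nd$ for the numbers of distinct processing times, weights, release dates, and due dates.

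The case of a common release date is well understood. Moore~\cite{Moore} solved it in polynomial time for unit weights. With general weights it contains \textsc{Knapsack}~\cite{Karp} and has a pseudo-polynomial algorithm~\cite{LM}. Hermelin et al.~\cite{HKPS} proved it fixed-parameter tractable for any two of $\np$, $\nw$, and $\nd$, whereas Heeger and Hermelin~\cite{HH} proved it \Wone-hard for $\np$ alone and for $\nw$ alone.

Release dates make the problem much harder. It is $\mathsf{NP}$-hard with unit weights, two release dates, and two due dates~\cite{LRB}. Baptiste~\cite{Baptiste} gave a polynomial-time algorithm for $\np=1$, but Elffers and de Weerdt~\cite{EW} showed strong $\mathsf{NP}$-hardness for $\np=2$. A variant with batching is \Wone-hard for $\np+\nd$~\cite{HMO}. On parallel machines, Goemans and Rothvoss~\cite{GR} handled a constant number of job types, and Knop et al.~\cite{KKLMO} gave fixed-parameter algorithms for the number of job types combined with, for instance, the number of machines.

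The closest earlier work is that of Kaul, Mnich, and Molter~\cite{KMM}, whose arXiv numbering we follow. Their main result has two parts. Their Theorem~3 gives fixed-parameter tractability of \Prob for $\np+\nr+\nd$, by a mixed integer linear program (MILP) with $O(\np\nr\nd(\nr+\nd)^2)$ integer variables. Their Theorem~4 asserts fixed-parameter tractability for $\np+\nw+\nr$ and for $\np+\nw+\nd$. We know of no later improvement or correction of either part.

\paragraph{Our Contributions.}
We strengthen the first part, show that the second part is false unless $\FPT=\Wone$, and give conditions under which it can be recovered. The negative result is this:
\begin{itemize}
\item \Prob is strongly \Wone-hard parameterized by $\nr$, or by $\nd$, even if $\np\le7$ and $\nw\le2$ (\cref{thm:hard}).
\end{itemize}
This settles fixed-parameter tractability for every combination of the four parameters (\cref{cor:class}). We also give a three-job instance on which the MILP behind Theorem~4 of~\cite{KMM} returns a wrong value.

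For the algorithmic results we introduce two parameters. The \emph{trade-off number} $\omega$ is the largest length of a sequence of jobs with equal processing times, equal release dates, strictly increasing due dates, and strictly decreasing weights. Thus $\omega\le\min\{\nw,\nd\}$. The \emph{skew} is
\begin{equation}\label{eq:skew}
\rho=\min\Bigl\{\nd,\ \Bigl\lceil\max_{i,j}\ \min\Bigl\{\frac{p_i}{p_j},\frac{w_i}{w_j}\Bigr\}\Bigr\rceil\Bigr\},
\end{equation}
where $i$ and $j$ range over all jobs. It is the largest factor by which one job exceeds another in both length and weight, rounded up and capped at $\nd$. It equals one, for example, when processing times and weights are oppositely ordered, a condition studied by Lawler~\cite{Lawler}. We prove the following.
\begin{itemize}
\item \Prob reduces to at most $2^{\nr+\nd}$ MILPs with at most $\np(\nr+\nd)$ integer variables each. With the MILP algorithm of the preprint~\cite{IP}, this gives running time $2^{O(\np(\nr+\nd))}|I|^{O(1)}$ on an instance~$I$ (\cref{thm:prd}).
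\item The problem stays fixed-parameter tractable for $\np+\nr+\nd$ on any number of identical machines (\cref{thm:prd}). This applies a theorem of Jansen, Ohnesorge, and Schumacher~\cite{JOS} to our formulation.
\item \Prob is fixed-parameter tractable for $\np+\nr+\omega+\rho$, and for fixed $\nr$ the dependence on $\rho$ is polynomial (\cref{thm:skew}).
\end{itemize}
Since $\omega,\rho\le\nd$, each of the three statements implies Theorem~3 of~\cite{KMM}. The last one also covers instances where both $\nd$ and $\nw$ are unbounded. For example, if the weights increase with the due dates and lie within a factor of two of each other, then $\omega=1$ and $\rho\le2$. It also yields a sharp threshold: for the parameter $\np+\nr$, the problem is fixed-parameter tractable with one weight and \Wone-hard with two.

The hardness result and the last algorithm turn on the same feature of the problem. A long job that runs across a release date delays the jobs released there. The weight lost in this way can be an arbitrary monotone function of the position of the long job. Our reduction uses such functions to encode arbitrary constraints. Our algorithm shows that, when the skew is small, only a few ranges of positions have to be distinguished.

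\section{Preliminaries}
\label{sec:prelim}

\paragraph{Scheduling.}
An instance $I$ lists $n$ jobs, and $|I|$ is its binary encoding length. Job $j$ has a positive integer processing time (or length) $p_j$, a positive integer weight $w_j$, and a \emph{window} $[r_j,d_j]$ given by a non-negative integer release date and due date. A \emph{schedule} of a set $E$ of jobs gives each $j\in E$ an integer starting time $\sigma(j)\ge r_j$ with $\sigma(j)+p_j\le d_j$, such that the intervals $[\sigma(j),\sigma(j)+p_j)$ are pairwise disjoint. The set $E$ is \emph{feasible} if it has a schedule. We then call its jobs \emph{early}. The other jobs are tardy and can be appended at the end.

\begin{quote}
\Prob
\begin{description}
\item[Input:] Jobs $1,\dots,n$, each given by $(p_j,w_j,r_j,d_j)$.
\item[Task:] Find a feasible set $E$ of maximum weight $w(E)=\sum_{j\in E}w_j$, and a schedule of $E$.
\end{description}
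\end{quote}

In \ParProb, the input also contains a number $m$ of identical machines, and $E$ may be any disjoint union of $m$ feasible sets. A hardness result is \emph{strong} if it holds for unary encoding of all numbers.

Our algorithms first discard all jobs with $r_j+p_j>d_j$, which increases none of the parameters. We denote the set of processing times by $\mathcal P$, the release dates by $r^{(1)}<\dots<r^{(\nr)}$, and the due dates by $d^{(1)}<\dots<d^{(\nd)}=d_{\max}$. Reversing time gives the following symmetry.

\begin{observation}[\cite{KMM}]\label{obs:reverse}
Replacing every window $[r_j,d_j]$ by $[d_{\max}-d_j,d_{\max}-r_j]$ preserves the feasible sets and exchanges $\nr$ and $\nd$.
\end{observation}

\paragraph{Mixed Integer Linear Programming.}
An MILP is a rational linear program in which some designated variables must take integer values.

\begin{theorem}[\cite{Lenstra}]\label{thm:milp}
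There is a computable non-decreasing function $T$ such that an MILP with $k$ integer variables and encoding length $L$ can be solved in time $T(k)\cdot L^{O(1)}$.
\end{theorem}

A recent preprint~\cite{IP} achieves $T(k)=2^{O(k)}$ deterministically. We state our single-machine running times in terms of $T$, so they do not depend on that preprint.

For parallel machines only, we use the cost-free case of a theorem of Jansen, Ohnesorge, and Schumacher, which builds on work of Koana and Kumabe~\cite{KK}. Given polytopes $P_1,\dots,P_\tau\subseteq\mathbb R^{k+k'}$, a \emph{generator of type $t$} is a point of $P_t$ whose first $k$ coordinates are integers.

\begin{theorem}[{\cite[Theorem~1]{JOS}}]\label{thm:cone}
Let rational polytopes $P_1,\dots,P_\tau\subseteq\mathbb R^{k+k'}$ be given by inequalities. Let also a system of rational linear constraints be given whose variables are, for each type, the number and the sum of the chosen generators of that type. One can find a finite multiset of generators that satisfies the system, or decide that there is none, in time $2^{\tau\log(\tau+1)2^{O(k)}}\cdot L^{O(1)}$, where $L$ is the total encoding length.
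\end{theorem}

\section{Hardness Results}
\label{sec:hard}

We start from two known lower bounds.

\begin{proposition}[\cite{HH,LRB}]\label{prop:known}
The problem \Prob is $\mathsf{NP}$-hard for $\nw=1$ and $\nr=\nd=2$. It is \Wone-hard parameterized by $\np$ for $\nr=1$.
\end{proposition}

The first bound needs many processing times and the second needs many weights. The next one needs neither.

\begin{theorem}\label{thm:hard}
The problem \Prob is strongly $\mathsf{NP}$-hard, and strongly \Wone-hard when parameterized by $\nr$ or by $\nd$, even if $\np\le7$ and $\nw\le2$.
\end{theorem}

We reduce from \textsc{Clique}. Several ingredients are borrowed. Separator jobs that cut time into bins go back to Lenstra et al.~\cite{LRB}. Encoding several equations in the digits of item sizes is standard for packing problems~\cite{JKMS,KZ}. Elffers and de Weerdt~\cite{EW} link distant parts of a schedule through equally long jobs with nested windows. Our use of three stacks mirrors the fact that every graph has a subdivision with a three-page book embedding~\cite{BK}. To these we add a bin with a movable right wall, which lets us restrict the load of the bin to an arbitrary set.

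The reduction passes through an intermediate problem. A \emph{stack system} consists of \emph{steps} $1,\dots,\mu$ with $\mu\ge2$, an alphabet $\{0,\dots,N\}$ with $N\ge1$, and a set of \emph{wires}. A wire $e=(u,v)$ joins two steps $u<v$ and has a color $c(e)\in\{1,2,3\}$. Two wires $(u,v)$ and $(u',v')$ of the same color have no common end and do not cross, that is, $u<u'<v<v'$ does not occur. Each step has a non-empty list of permitted assignments of letters to its incident wires. A \emph{solution} assigns a letter $x_e$ to every wire such that the assignment is permitted at every step.

\begin{lemma}\label{lem:stack}
Given a simple graph $G$ with at least one edge and an integer $k$ with $2\le k\le|V(G)|$, one can compute in polynomial time a stack system with $\mu=O(k^2)$ and $N=O(|V(G)|^2)$ that has a solution if and only if $G$ has a clique of size $k$.
\end{lemma}
\begin{proof}
Identify the alphabet with $V(G)\cup V(G)^2$. Consider the following nondeterministic program with three stacks. In its first $k$ steps, it pushes $k$ arbitrary vertices onto stack~1. Then it repeats the following round until stack~1 is empty.
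\begin{enumerate}
\item Move the top of stack~1 to stack~3.
\item While stack~1 is not empty, perform three steps:
\begin{enumerate}
\item pop $a$ from stack~3 and $b$ from stack~1, require that $ab$ is an edge, and push $(a,b)$ onto stack~2;
\item pop $(a,b)$ from stack~2, push $a$ onto stack~3, and push $b$ onto stack~1;
\item move the top of stack~1 to stack~2.
\end{enumerate}
\item Pop and discard the top of stack~3. Then move the contents of stack~2 to stack~1, one letter per step.
\end{enumerate}
Each round tests one of the chosen vertices against all remaining ones and then discards it. So all requirements can be met if and only if $G$ has a clique of size $k$.

The program has $O(k^2)$ steps and ends with empty stacks. Its pattern of pushes and pops does not depend on the letters. For each push onto stack $c$, create a wire of color $c$ from that step to the step of the matching pop. A step accesses each stack at most once, so wires of the same color have no common end. They do not cross because stacks are last-in first-out. At each step, permit exactly the combinations of popped and pushed letters that the program allows. Solutions then correspond to successful runs.
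\end{proof}

We now turn a stack system into a scheduling instance. Put
\[
M=N+1,\qquad K=M^3,\qquad Q=\mu K,\qquad H=KQ .
\]
For an assignment $x$ and a wire $e=(u,v)$, let $x_{e,u}=x_e$ and $x_{e,v}=N-x_e$. The \emph{code} of $x$ at step $v$ is
\[
s_v(x)=\sum_{e\ni v}x_{e,v}\,M^{c(e)-1}\in\{0,\dots,K-1\}.
\]
The wires at $v$ have distinct colors, so the code determines their letters. Let $S_v$ be the set of codes of the assignments permitted at $v$, and let $\hat s_v=\max S_v$. Then $x$ is a solution if and only if $s_v(x)\in S_v$ for all $v$. Every assignment $x$ satisfies
\begin{equation}\label{eq:Z}
\sum_v s_v(x)=Z,\qquad\text{where } Z=\sum_e N M^{c(e)-1}.
\end{equation}
In particular, $Z<Q$. Define
\[
B_v=KN\sum_{e\ni v}Q^{c(e)},\qquad a_1=0,\qquad t_v=a_v+B_v,\qquad a_{v+1}=t_v+H+K^2+1 .
\]
The instance has the following jobs.
\begin{itemize}
\item Each step $v$ has a \emph{separator} of length $1$ with window $[a_{v+1}-1,\,a_{v+1}]$.
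\item Each step $v$ has a \emph{slider} of length $H$ with window $[t_v,\,t_v+K\hat s_v+H]$.
\item Each wire $e=(u,v)$ of color $c$ has $N$ \emph{short items} of length $KQ^c$ and $N$ \emph{long items} of length $K(Q^c+M^{c-1})$. They have color $c$ and window $[a_u,\,t_v+K^2]$.
\item For each step $v$ and each pair $s<s'$ of consecutive elements of $S_v$, there are $s'-s$ \emph{bonus jobs} of \emph{level}~$s$. They have length $1$ and window $[t_v+H,\,t_v+H+K(s+1)]$.
\end{itemize}
Bonus jobs have weight $1$. All other jobs are \emph{heavy} and have weight $Q$. With $h$ denoting the number of heavy jobs, the target weight is
\[
W=hQ+\sum_v\hat s_v-Z .
\]
For $s\in S_v$, exactly $\hat s_v-s$ bonus jobs of step $v$ have level at least $s$. Note also that a slider is as long as a short item of color $1$.

\begin{observation}\label{obs:size}
The instance has $\np\le7$, $\nw\le2$, and $\nr\le4\mu$. The number of jobs and all numbers in the instance are polynomial in $\mu$ and $N$.
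\end{observation}

\begin{lemma}\label{lem:hard1}
If the stack system has a solution, then there is a feasible set of weight $W$.
\end{lemma}
\begin{proof}
Let $x$ be a solution. Starting at time $a_v$, run $x_{e,v}$ long and $N-x_{e,v}$ short items of every wire $e$ at $v$, without idle time. Over all steps, this uses every item exactly once. The items placed at $v$ end at time $t_v+Ks_v(x)$, so they respect their windows. Start the slider of $v$ at this time, which is allowed because $0\le s_v(x)\le\hat s_v$.

For every level $s\ge s_v(x)$, run the fewer than $K$ bonus jobs of step $v$ and level $s$ in the interval $[t_v+H+Ks,\,t_v+H+K(s+1)]$. These intervals do not overlap, and they lie between the end of the slider and the window of the separator. Finally, run the separator. All heavy jobs are early, and by~\eqref{eq:Z} so are $\sum_v(\hat s_v-s_v(x))=\sum_v\hat s_v-Z$ bonus jobs.
\end{proof}

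\begin{lemma}\label{lem:hard2}
If there is a feasible set of weight at least $W$, then the stack system has a solution.
\end{lemma}
\begin{proof}
Fix a schedule of such a set. There are at most $\sum_v\hat s_v$ bonus jobs, and $Z<Q$. Hence all heavy jobs are early, and so are at least $\sum_v\hat s_v-Z$ bonus jobs.

Call the interval from $a_v$ to the start of the slider of $v$ \emph{bin $v$}. The gap between this slider and the separator of $v$ has length at most $K^2$, whereas every item has length at least $KQ>K^2$. So every item runs inside a bin. By their window, the items of a wire $(u,v)$ can only use bins $u,\dots,v$.

All item lengths are multiples of $K$, so the items in bin $v$ have total length $B_v+K\lambda_v$ for some integer $\lambda_v$, possibly negative. The total length of all items is $\sum_vB_v+KZ$, which gives $\sum_v\lambda_v=Z$.

We first show that $\lambda_v\in S_v$ for all $v$. The slider of $v$ starts no earlier than $t_v+K\lambda_v$, so $\lambda_v\le\hat s_v$. Let $g_v$ be the smallest element of $S_v$ with $g_v\ge\lambda_v$. The slider starts before $t_v+H$, so every early bonus job of step $v$ follows it. If such a job has level $s$, then
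\[
t_v+K\lambda_v+H+1\le t_v+H+K(s+1).
\]
Thus $s\ge\lambda_v$, and so $s\ge g_v$. At most $\hat s_v-g_v$ bonus jobs of step $v$ are therefore early. Summing over $v$ gives $\sum_vg_v\le Z=\sum_v\lambda_v$. Since $g_v\ge\lambda_v$, it follows that $\lambda_v=g_v\in S_v$ for all $v$.

Next we determine the contents of the bins. Suppose bin $v$ holds $n_{v,c}$ items of color $c$, of which $\ell_{v,c}$ are long. Dividing its load by $K$ gives
\[
\sum_{c=1}^3 n_{v,c}\,Q^c+\sum_{c=1}^3\ell_{v,c}\,M^{c-1}=\sum_{e\ni v}N\,Q^{c(e)}+\lambda_v .
\]
Each color has at most $\mu/2$ wires, so $n_{v,c}\le\mu N<Q$. The second sum on the left is at most $Z<Q$. Also $N<Q$ and $0\le\lambda_v<Q$. Both sides are thus base-$Q$ expansions. Comparing digits shows that $n_{v,c}=N$ if $v$ has a wire of color $c$, that $n_{v,c}=0$ otherwise, and that
\begin{equation}\label{eq:digit}
\sum_{c=1}^3\ell_{v,c}\,M^{c-1}=\lambda_v .
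\end{equation}

We claim that, for each wire $e=(u,v)$ of color $c$, the items of color $c$ in bins $u$ and $v$ are exactly the items of $e$. We use induction on $v-u$. Let $u<i<v$. If step $i$ has no wire of color $c$, then bin $i$ holds no item of that color. If it has one, then both ends of that wire lie strictly between $u$ and $v$, and by induction bin $i$ holds no item of $e$. So all $2N$ items of $e$ lie in bins $u$ and $v$. These bins hold exactly $2N$ items of color $c$, which proves the claim.

It follows that $\ell_{u,c}+\ell_{v,c}=N$. Set $x_e=\ell_{u,c}$, so that $x_{e,u}=\ell_{u,c}$ and $x_{e,v}=\ell_{v,c}$. By~\eqref{eq:digit}, we have $s_v(x)=\lambda_v\in S_v$ for every step $v$. Hence $x$ is a solution.
\end{proof}

\begin{proof}[Proof of \cref{thm:hard}]
By \cref{lem:stack,lem:hard1,lem:hard2} and \cref{obs:size}, we have a polynomial-time reduction from \textsc{Clique} to unary instances with $\np\le7$, $\nw\le2$, and $\nr=O(k^2)$. \textsc{Clique} is $\mathsf{NP}$-hard, and \Wone-hard for the clique size $k$. The statement for $\nd$ follows from \cref{obs:reverse}.
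\end{proof}

\begin{corollary}\label{cor:class}
Assume $\FPT\ne\Wone$. Then \Prob is fixed-parameter tractable for a subset of $\{\np,\nw,\nr,\nd\}$ if and only if the subset contains $\np$, $\nr$, and $\nd$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~3 of~\cite{KMM}, or \cref{thm:prd} below. \Cref{prop:known} excludes the subsets without $\np$, and \cref{thm:hard} excludes those without $\nr$ or without $\nd$.
\end{proof}

\paragraph{The Earlier Algorithm for $\np+\nw+\nd$.}
\Cref{thm:hard} conflicts with Theorem~4 of~\cite{KMM}, so we point out where the proof of that theorem fails. Constraint~(11) of~\cite{KMM} estimates the work to be done between a release date $r$ and a due date $d$. For each job type, it counts the selected jobs released at or after $r$ and subtracts the jobs placed after $d$. This difference can be negative, and then one type hides an overload caused by another.

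Take three jobs of length $2$ and weight $1$, with windows $[5,7]$, $[5,7]$, and $[0,20]$. Guess that no job overlaps a due date, select all jobs, and place the first two before time $7$ and the third after it. For $r=5$ and $d=7$, constraint~(11) reads $2\cdot(2-0)+2\cdot(0-1)\le2$, which holds. All other constraints hold as well. The MILP thus has value $3$, although only two jobs can be early.

\section{{\boldmath \Prob} parameterized by {\boldmath $\np+\nr+\nd$}}
\label{sec:prd}

This section gives a smaller formulation for $\np+\nr+\nd$ and carries it over to parallel machines.

\begin{theorem}\label{thm:prd}
Let $k=\np(\nr+\nd)$.
\begin{enumerate}
\item The problem \Prob can be solved in time $2^{\nr+\nd}\cdot T(k)\cdot|I|^{O(1)}$.
\item The problem \ParProb, with the number of machines part of the input, can be solved in time $2^{2^{O(k)}}\cdot|I|^{O(1)}$.
\end{enumerate}
\end{theorem}

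As in~\cite{HKPS,KMM}, integer variables count jobs and continuous variables account for their weights. We save integer variables in two ways. A schedule needs only linearly many time intervals, and within an interval it suffices to count jobs by length.

A \emph{cell} is a pair $(a,b)$ with $r^{(a)}\le d^{(b)}$. Job $j$ \emph{fits} this cell if $r_j\le r^{(a)}$ and $d^{(b)}\le d_j$. Since $r_j<d_j$ for all jobs, $(1,1)$ and $(\nr,\nd)$ are cells. Put $q=\nr+\nd-1$. A \emph{staircase} is a sequence $\pi$ of cells $\pi_i=(a_i,b_i)$, $i=1,\dots,q$, that leads from $(1,1)$ to $(\nr,\nd)$ by raising one coordinate by one at a time. Let $Y_\pi$ be the polytope of all non-negative vectors $(y_{p,i})_{p\in\mathcal P,\,1\le i\le q}$ with
\begin{equation}\label{eq:Y}
\forall\, 1\le g\le h\le q:\qquad \sum_{i=g}^{h}\sum_{p\in\mathcal P}p\cdot y_{p,i}\le d^{(b_h)}-r^{(a_g)} .
\end{equation}
All right-hand sides are non-negative, because $r^{(a_g)}\le r^{(a_h)}\le d^{(b_h)}$.

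\begin{observation}\label{obs:stairs}
There are at most $2^{\nr+\nd}$ staircases, and each $Y_\pi$ has $\np q\le k$ coordinates.
\end{observation}

A \emph{placement} of a job set $E$ on $\pi$ maps each job of $E$ to an index $i$ such that the job fits $\pi_i$. Its \emph{count vector} has as entry $y_{p,i}$ the number of jobs of length $p$ mapped to $i$.

\begin{lemma}\label{lem:stair1}
Every feasible set has a placement on some staircase $\pi$ whose count vector lies in $Y_\pi$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a schedule of the set. Give each of its jobs $j$ the pair $(a,b)$, where $a$ is largest with $r^{(a)}\le\sigma(j)$ and $b$ is smallest with $d^{(b)}\ge\sigma(j)+p_j$. This pair is a cell, and $j$ fits it. Along the schedule, both coordinates are non-decreasing.

Add $(1,1)$ at the start of this sequence of cells and $(\nr,\nd)$ at its end, and remove repetitions. Connect consecutive cells by first raising the second coordinate and then the first. All intermediate pairs are cells, so we obtain a staircase. Map each job to the index of its cell. The jobs mapped to $g,\dots,h$ run inside $[r^{(a_g)},d^{(b_h)}]$, which gives~\eqref{eq:Y}.
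\end{proof}

\begin{lemma}\label{lem:stair2}
Given a placement of $E$ on $\pi$ whose count vector lies in $Y_\pi$, one can compute a schedule of $E$ in polynomial time.
\end{lemma}
\begin{proof}
Call the jobs mapped to $i$ group $i$; a group may be empty. Start group $1$ at $r^{(a_1)}$. Start each later group $i$ at the maximum of $r^{(a_i)}$ and the end of group $i-1$. Run each group in any order without idle time. For a group $h$, let $g\le h$ be the last group that starts at $r^{(a_g)}$. Groups $g,\dots,h$ run without a gap, so group $h$ ends by $d^{(b_h)}$ by~\eqref{eq:Y}. Its jobs thus run inside $[r^{(a_h)},d^{(b_h)}]$, which is contained in their windows.
\end{proof}

\begin{proof}[Proof of \cref{thm:prd}]
Suppose that we have a capacity $u_{p,\gamma}\ge0$ for each length $p$ and cell $\gamma$. Introduce a variable $x_{j,\gamma}\ge0$ whenever job $j$ fits $\gamma$, and consider maximizing $\sum_{j,\gamma}w_jx_{j,\gamma}$ subject to
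\begin{align}
\forall j:&\quad\sum_\gamma x_{j,\gamma}\le1,\label{eq:once}\\
\forall p,\gamma:&\quad\sum_{j:\,p_j=p}x_{j,\gamma}\le u_{p,\gamma}.\label{eq:cap}
\end{align}
The constraint matrix is the incidence matrix of a bipartite graph, so it is totally unimodular. For integer capacities, an integral optimum can therefore be found in polynomial time.

For the first part, we solve one MILP for each staircase $\pi$. Its integer variables are $y\in Y_\pi$, and its continuous variables are $x$. The objective and the constraints on $x$ are as above, with $u_{p,\pi_i}=y_{p,i}$ and with capacity zero for cells outside $\pi$. By \cref{lem:stair1}, one of these MILPs has value at least the optimum of the instance. Conversely, take a solution of any of them, keep $y$, and replace $x$ by an integral optimum. This gives a placement whose count vector is at most $y$ and hence lies in $Y_\pi$. \Cref{lem:stair2} turns it into a schedule whose weight is at least the value of the solution. The running time follows from \cref{obs:stairs} and \cref{thm:milp}.

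For the second part, we may assume $m\le n$. By binary search, it suffices to find a solution of weight at least a given $W$ if one exists. Let $X$ be the polytope of all $x\ge0$ that satisfy~\eqref{eq:once}. We apply \cref{thm:cone} with one polytope $Y_\pi\times\{0\}$ for each staircase $\pi$ and one further polytope $\{0\}\times X$. The integer coordinates are the $\np q$ coordinates of the first factor. We require exactly $m$ generators of the staircase types in total, and exactly one generator $(0,x)$ of the last type. Writing $(y^\pi,0)$ for the sum of the generators of type $\pi$, we also require $\sum_{j,\gamma}w_jx_{j,\gamma}\ge W$ and~\eqref{eq:cap} with
\[
u_{p,\gamma}=\sum_{(\pi,i):\ \pi_i=\gamma}y^\pi_{p,i}.
\]
These constraints are linear in the numbers and sums of the generators of each type.

If $m$ disjoint feasible sets have total weight at least $W$, then applying \cref{lem:stair1} to each of them gives suitable generators. Conversely, given suitable generators, associate the $m$ staircase generators with the machines and replace $x$ by an integral optimum. For each $p$ and $\gamma$, distribute the jobs of length $p$ assigned to $\gamma$ among the machines, giving no machine more than its generator contributes to $u_{p,\gamma}$. \Cref{lem:stair2} then gives a schedule on each machine. There are at most $2^{\nr+\nd}+1$ types and at most $k$ integer coordinates, so \cref{thm:cone} gives the stated running time.
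\end{proof}

\section{{\boldmath \Prob} parameterized by {\boldmath $\np+\nr+\omega+\rho$}}
\label{sec:skew}

We return to one machine and allow arbitrarily many due dates. The trade-off number $\omega$ and the skew $\rho$ were defined in \cref{sec:intro}.

\begin{theorem}\label{thm:skew}
Let $k=\np\nr\omega$. The problem \Prob can be solved in time
\[
\rho^{\,\nr-1}\cdot2^{O(k)}\cdot T(2k)\cdot|I|^{O(1)} .
\]
In particular, it is fixed-parameter tractable when parameterized by $\np+\nr+\omega+\rho$.
\end{theorem}

Like Kaul et al.~\cite{KMM}, we guess some information at each of the few dates and then solve an MILP. What we guess is a threshold for each release date: a time that lies after the job running across that release date, but before the due dates of all early jobs released from then on.

\paragraph{Chains.}
Job $j$ \emph{dominates} job $j'$ if $p_j=p_{j'}$, $r_j=r_{j'}$, $d_j\ge d_{j'}$, and $w_j\ge w_{j'}$. Ties between identical jobs are broken by index. Among the jobs of one length and one release date, every antichain of this partial order has size at most $\omega$. By Dilworth's theorem~\cite{Dilworth}, the jobs can be partitioned into at most $k$ chains, and bipartite matching finds such a partition in polynomial time. We list each chain $C$ so that every job dominates the later ones, and we write $p_C$ and $r_C$ for its common length and release date.

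A tardy job can take the place of an early job that it dominates. This keeps the total processing time and does not decrease the weight. So some optimal feasible set consists of a prefix of every chain. We may therefore shorten each chain to its longest feasible prefix and delete the remaining jobs. A prefix is feasible exactly if its jobs meet their due dates when run from $r_C$ without idle time in reverse order, as this is earliest-due-date order. After the deletion, we have for every chain $C$:
\begin{equation}\label{eq:tail}
\text{the $i$-th job from the end of $C$ has due date at least } r_C+i\,p_C .
\end{equation}
Every chain keeps its first job, so the release dates are unchanged. From now on we work with the shortened instance, but $\nd$ and $\rho$ keep their earlier values.

\paragraph{Thresholds.}
If $\rho=\nd$, let $\Theta$ be the set of all due dates. Otherwise, let $\Theta$ consist of $d_{\max}$ and the due dates of the last $\rho$ jobs of every chain (of all its jobs, if it has fewer). In both cases $|\Theta|\le k\rho+1$. A \emph{threshold sequence} is a sequence $\theta_1\le\dots\le\theta_{\nr}$ with $\theta_1=r^{(1)}$ and $\theta_\ell\in\Theta$ for $\ell\ge2$.

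We create one MILP for each threshold sequence. It divides the schedule into \emph{blocks} $1,\dots,\nr$. Job $j$ is \emph{admissible} for block $\ell$ if $r_j\le r^{(\ell)}$ and $d_j\ge\theta_\ell$. The variables are:
\begin{enumerate}
\item an integer $y_{p,\ell}$, the number of jobs of length $p$ in block $\ell$;
\item an integer $z_C$, the number of early jobs of chain $C$;
\item a continuous $b_\ell$, the starting time of block $\ell$;
\item a continuous $x_{j,\ell}\ge0$, the fraction of job $j$ in block $\ell$, which is fixed to zero unless $j$ is admissible for $\ell$.
\end{enumerate}
The first three sets of constraints link the assignment to the counts:
\begin{align}
\forall j:&\quad\sum_\ell x_{j,\ell}\le1,\label{c:once}\\
\forall C:&\quad\sum_{j\in C}\sum_\ell x_{j,\ell}=z_C,\label{c:chain}\\
\forall p,\ell:&\quad\sum_{j:\,p_j=p}x_{j,\ell}=y_{p,\ell}.\label{c:count}
\end{align}
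The other three place the blocks in time and enforce the due dates:
\begin{align}
\forall\ell:&\quad r^{(\ell)}\le b_\ell\le\theta_\ell,\label{c:start}\\
\forall\ell<\nr:&\quad b_\ell+\sum_{p\in\mathcal P}p\cdot y_{p,\ell}\le b_{\ell+1},\label{c:order}\\
\forall\ell\text{ and all due dates }d\ge\theta_\ell:&\quad b_\ell+\sum_{j:\,d_j\le d}p_j\,x_{j,\ell}\le d.\label{c:due}
\end{align}
We maximize $\sum_{j,\ell}w_jx_{j,\ell}$.

With $t=\nr-1\le k$, the number of threshold sequences is at most
\[
\binom{|\Theta|+t-1}{t}\le\frac{(k\rho+t)^t}{t!}\le\rho^t\,\frac{(2k)^t}{t!}\le\rho^t\exp(2k).
\]

\begin{observation}\label{obs:count}
We create at most $\rho^{\,\nr-1}2^{O(k)}$ MILPs. Each has polynomial size and at most $\np\nr+k\le2k$ integer variables.
\end{observation}

The main step is to show that the small set $\Theta$ contains suitable thresholds.

\begin{lemma}\label{lem:thresholds}
There are an optimal feasible set $E$, a schedule of $E$, a threshold sequence $\theta$, and times $b_1\le\dots\le b_{\nr}$ with $r^{(\ell)}\le b_\ell\le\theta_\ell$ such that, for every $\ell$ and every $j\in E$, one of the following holds:
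\begin{enumerate}
\item job $j$ completes by time $b_\ell$, and $r_j<r^{(\ell)}$;
\item job $j$ starts at or after time $b_\ell$, and $d_j\ge\theta_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Among the optimal feasible sets, choose $E$ with minimum total processing time. By the exchange described above, we may assume that $E$ consists of a prefix of every chain. Choose a schedule $\sigma$ of $E$ with the fewest \emph{inversions}, that is, pairs of jobs in which the one run first has the strictly larger due date.

A job $i\in E$ \emph{runs across} time $t$ if $\sigma(i)<t<\sigma(i)+p_i$. Let $e_\ell$ be the completion time of the job that runs across $r^{(\ell)}$, or $e_\ell=r^{(\ell)}$ if there is no such job. Let $E_\ell=\{j\in E: r_j\ge r^{(\ell)}\}$. Let $u_\ell$ be the smallest due date in $E_\ell$, or $u_\ell=d_{\max}$ if $E_\ell$ is empty. The sequence $(e_\ell)$ is non-decreasing and bounded by $d_{\max}$. All jobs of $E_\ell$ start at or after $e_\ell$, so $e_\ell\le u_\ell$.

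\medskip\noindent\emph{Claim 1. Every job of $E$ with due date less than $u_\ell$ precedes all jobs of $E_\ell$.}

Suppose not. Let $f$ be the first job of $E_\ell$ in $\sigma$, and let $j$ be the first job after $f$ with $d_j<u_\ell$. Then $j\notin E_\ell$, so $r_j<r^{(\ell)}$. The job $i$ directly before $j$ is $f$ or follows $f$. Hence $d_i\ge u_\ell>d_j$ and $\sigma(i)\ge r^{(\ell)}>r_j$. Start $j$ at time $\sigma(i)$ and run $i$ directly after it. Job $j$ moves to an earlier time and respects its release date. Job $i$ ends no later than $j$ did, so it stays early. This removes an inversion, a contradiction.

\medskip\noindent\emph{Claim 2. The interval $[e_\ell,u_\ell]$ contains an element of $\Theta$.}

We may assume $u_\ell\notin\Theta$. Then $E_\ell\neq\emptyset$ and $\rho<\nd$, so $\rho$ equals the second term of the minimum in~\eqref{eq:skew}. Let $C$ be a chain containing a job of $E_\ell$ with due date $u_\ell$, and let $j$ be the last early job in the list of $C$. Then $r_C\ge r^{(\ell)}$ and $d_j=u_\ell$. Since $d_j\notin\Theta$, at least $\rho$ jobs follow $j$ in $C$. Thus the set $F$ of the last $\rho$ jobs of $C$ is disjoint from $E$.

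Suppose that $r_C+\rho\,p_C<e_\ell$. Then some job $i$ runs across $r^{(\ell)}$, its execution covers $[r_C,r_C+\rho\,p_C]$, and $p_i>\rho\,p_C$. By~\eqref{eq:skew}, we have $w_i\le\rho\,w_{j'}$ for every $j'\in F$, so $w(F)\ge w_i$. By~\eqref{eq:tail}, the jobs of $F$ can all be run early inside $[r_C,r_C+\rho\,p_C]$. Hence $(E\setminus\{i\})\cup F$ is feasible and optimal, and it has smaller total processing time than $E$. This is a contradiction.

Therefore $r_C+\rho\,p_C\ge e_\ell$. The due date of the $\rho$-th job from the end of $C$ belongs to $\Theta$. It is at least $e_\ell$ by~\eqref{eq:tail} and at most $d_j=u_\ell$. This proves the claim.

\medskip
Put $\theta_1=r^{(1)}=e_1$. For $\ell\ge2$, let $\theta_\ell$ be the smallest element of $\Theta$ that is at least $e_\ell$. This is a threshold sequence, and $e_\ell\le\theta_\ell\le u_\ell$ by Claim~2. Let $b_\ell$ be the maximum of $e_\ell$ and the completion times of all jobs of $E$ with due date less than $\theta_\ell$. Then $(b_\ell)$ is non-decreasing and $r^{(\ell)}\le b_\ell\le\theta_\ell$.

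No job runs across $b_\ell$, since no job runs across $e_\ell$ or across a completion time. A job that starts at or after $b_\ell$ has due date at least $\theta_\ell$, by the definition of $b_\ell$. By Claim~1 and $\theta_\ell\le u_\ell$, all jobs of $E_\ell$ start at or after $b_\ell$. So a job that completes by $b_\ell$ is released before $r^{(\ell)}$.
\end{proof}

\begin{lemma}\label{lem:skew1}
One of the MILPs has a solution whose value is the maximum weight of a feasible set.
\end{lemma}
\begin{proof}
Take $E$, its schedule, $\theta$, and $b$ from \cref{lem:thresholds}. Let block $\ell$ consist of the jobs of $E$ that start in $[b_\ell,b_{\ell+1})$, where $b_{\nr+1}=\infty$. As $b_1=r^{(1)}$, the blocks partition $E$. A job $j$ of block $\ell$ has $d_j\ge\theta_\ell$. If $\ell<\nr$, it also completes by $b_{\ell+1}$ and has $r_j<r^{(\ell+1)}$. So $j$ is admissible for block $\ell$.

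Let $x$ be the indicator vector of this partition, and define $z$ and $y$ by~\eqref{c:chain} and~\eqref{c:count}. Constraints~\eqref{c:once}, \eqref{c:start}, and~\eqref{c:order} hold by the above. For $d\ge\theta_\ell$ we have $b_\ell\le d$, and the jobs of block $\ell$ with due date at most $d$ run inside $[b_\ell,d]$. This gives~\eqref{c:due}. The objective value is $w(E)$.
\end{proof}

\begin{lemma}\label{lem:skew2}
From a solution of value $W$ to one of the MILPs, one can compute in polynomial time a schedule of a set of weight at least $W$.
\end{lemma}
\begin{proof}
Round every $b_\ell$ down. This preserves~\eqref{c:start} and~\eqref{c:order}, whose other terms are integers, and it preserves~\eqref{c:due}. We now keep $b$, $y$, and $z$ fixed and make $x$ integral in two stages.

Let $E$ consist of the first $z_C$ jobs of every chain $C$. By~\eqref{c:once} and~\eqref{c:chain}, the total $x$-value of $C\setminus E$ equals the total amount by which the jobs of $C\cap E$ fall short of being fully assigned. Transfer this value from $C\setminus E$ to $C\cap E$, leaving every portion in its block. Each receiving job dominates each giving job. So admissibility and~\eqref{c:count} are preserved, no left-hand side of~\eqref{c:due} grows, and the objective value does not decrease. Hence $w(E)\ge W$.

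Let $X$ be the polytope of all $x\ge0$ that use only admissible pairs, satisfy~\eqref{c:count} and~\eqref{c:due}, and have $\sum_\ell x_{j,\ell}$ equal to $1$ for $j\in E$ and to $0$ for $j\notin E$. We have just shown that $X\ne\emptyset$. Number the jobs by non-decreasing due date. By linear programming, find a point $x\in X$ that maximizes
\[
\Phi(x)=\sum_{j,\ell}j\cdot\ell\cdot x_{j,\ell}.
\]

We claim that $x$ is integral. Otherwise, let $\ell$ be the first block with a fractional entry. As $y$ is integral, \eqref{c:count} yields two jobs $j<i$ of equal length such that $x_{j,\ell}$ and $x_{i,\ell}$ are both fractional. The entries of $j$ sum to one, and those in earlier blocks are integral and therefore zero. So $x_{j,\ell'}>0$ for some $\ell'>\ell$. Let $\varepsilon=\min\{x_{j,\ell'},x_{i,\ell}\}$. Move an amount $\varepsilon$ of job $j$ from block $\ell'$ to block $\ell$, and the same amount of job $i$ from block $\ell$ to block $\ell'$. The new point lies in $X$, for the following reasons.
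\begin{itemize}
\item Job $j$ is admissible for $\ell$ because $x_{j,\ell}>0$. Job $i$ is admissible for $\ell'$ because $r_i\le r^{(\ell)}<r^{(\ell')}$ and $d_i\ge d_j\ge\theta_{\ell'}$.
\item The total of each job and the sums in~\eqref{c:count} are unchanged.
\item In block $\ell'$, no left-hand side of~\eqref{c:due} grows, since $d_i\ge d_j$.
\item In block $\ell$, the left-hand side of~\eqref{c:due} changes only for $d\ge d_j$. For such $d$ we have $d\ge\theta_{\ell'}\ge b_{\ell'}\ge b_{\ell+1}$, so~\eqref{c:due} follows from~\eqref{c:count} and~\eqref{c:order}.
\end{itemize}
But $\Phi$ has grown by $\varepsilon(i-j)(\ell'-\ell)>0$, a contradiction.

Thus $x$ partitions $E$ into blocks. Run block $\ell$ from time $b_\ell$ without idle time, in order of non-decreasing due dates. The blocks do not overlap, by~\eqref{c:count} and~\eqref{c:order}. A job $j$ of block $\ell$ respects its release date because $r_j\le r^{(\ell)}\le b_\ell$. It is early by~\eqref{c:due} with $d=d_j\ge\theta_\ell$.
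\end{proof}

\begin{proof}[Proof of \cref{thm:skew}]
Solve all the MILPs and apply \cref{lem:skew2} to a best solution. The result is optimal by \cref{lem:skew1}. The running time follows from \cref{obs:count} and \cref{thm:milp}.
\end{proof}

The following cases of Theorem~4 of~\cite{KMM} are therefore true. Here $p_{\max}$, $p_{\min}$, $w_{\max}$, and $w_{\min}$ denote the extreme processing times and weights.

\begin{corollary}\label{cor:cases}
The problem \Prob is fixed-parameter tractable when parameterized by
\begin{enumerate}
\item $\np+\nw+\nr+\lceil\min\{p_{\max}/p_{\min},\,w_{\max}/w_{\min}\}\rceil$;
\item $\np+\nr+w_{\max}$, or just $\np+\nr$ if all weights are equal;
\item $\np+\nw$, if $\nr$ is a fixed constant.
\end{enumerate}
The same statements hold with $\nd$ in place of $\nr$.
\end{corollary}
\begin{proof}
Apply \cref{thm:skew} with the bounds $\omega\le\nw\le w_{\max}$, $\rho\le\lceil\min\{p_{\max}/p_{\min},w_{\max}/w_{\min}\}\rceil$, and $\rho\le n$. For $\nd$, use \cref{obs:reverse}.
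\end{proof}

Neither new parameter can be removed from the running time of \cref{thm:skew} unless $\FPT=\Wone$. A running time $f(\np,\nr,\omega)\cdot|I|^{O(1)}$ is excluded by \cref{thm:hard}, whose instances have $\omega\le2$. A running time $f(\np,\nr)\cdot\rho^{\,\nr-1}\cdot|I|^{O(1)}$ is excluded by the case $\nr=1$ of \cref{prop:known}.

\section{Conclusion}

Unless $\FPT=\Wone$, the only minimal combination of $\np$, $\nw$, $\nr$, and $\nd$ for which \Prob is fixed-parameter tractable is $\np+\nr+\nd$. For this combination we obtained a much smaller formulation and an extension to any number of identical machines. On one machine, we also replaced $\nd$ by the trade-off number and the skew. The following questions are not settled by our results.
\begin{itemize}
\item What is the smallest constant value of $\np$ for which \Prob is \Wone-hard parameterized by $\nr$? Seven processing times suffice, and the case $\np=1$ is polynomial~\cite{Baptiste}.
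\item Is \Prob fixed-parameter tractable for $p_{\max}+\nr$ when the weights are arbitrary?
\item Can the parameter dependence for \ParProb be made single-exponential?
\end{itemize}

\end{document}
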